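\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hK}{\widehat K}
\newcommand{\hw}{\widehat w}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\oG}{\overline\Gamma}
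\newcommand{\EMTPtwo}{\ensuremath{\mathrm{EMTP}_2}}
\newcommand{\MTPtwo}{\ensuremath{\mathrm{MTP}_2}}

\title[True Edges Lost by Laplacian-Constrained Maximum Likelihood]{True Edges Lost by
Maximum Likelihood in Laplacian-Constrained Gaussian and H\"usler--Reiss Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph learning under Laplacian constraints often starts from the unpenalized maximum
likelihood estimator and prunes its graph, by thresholding or by spectral sparsification.
This presupposes that the estimated graph contains the true one, as it does asymptotically
in fixed dimension. We determine how far this can fail in high dimension. Consider $d$
variables, $n$ Gaussian observations, and a graph whose edges have partial correlation at
least $\kappa$. In the worst case, the number of true edges of partial correlation at least
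$1/5$ that receive weight exactly zero is $d\min\{1/(\kappa^2n),1/\sqrt n\}$, up to powers
of $\log d$. The upper bound holds for every connected graph. The lower bound holds when
$\kappa$ is below an absolute constant and both $n$ and this quantity exceed fixed powers of
$\log d$. It is attained on weighted trees of maximum degree three, which a minimum spanning
tree recovers from $O(\kappa^{-2}\log d)$ observations. For fixed small $\kappa$, every
pruning method therefore needs nearly $d$ observations for exact recovery in the worst case,
and spectral sparsification followed by refitting and thresholding succeeds with
$O(d\log d)$. The upper bound extends to the H\"usler--Reiss surrogate estimator with any
accurate variogram estimate. The lower bound extends to it for exact Pareto observations and
a suitably scaled variogram.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

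The graph of a graphical model records which variables interact directly, and learning it
from data is often the purpose of the analysis. For two families of models the parameter is
itself a weighted graph, written as a Laplacian matrix. These are the
\emph{Laplacian-constrained Gaussian graphical model} (LCGGM) of graph signal processing
\citep{Egilmez2017} and the \emph{H\"usler--Reiss graphical model} for multivariate extremes
under the positivity constraint \EMTPtwo{} \citep{EH2020,REZ2023}. Both can be fitted by one
convex program without tuning parameters, which we call the Laplacian maximum likelihood
estimator (MLE).

The usual view is that the graph of this estimator is too large. In fixed dimension it
contains the true graph with probability tending to one \citep{REZ2023}, and in simulations
it has high recall and low precision. It is then natural to prune it. \citet{EAR2026b} do so
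by spectral sparsification and refitting, and call their methods Spectral-LCGGM and
Spectral-HR. They observe nearly exact graph recovery with $n=4d$ observations of $d$
variables, and ask whether support recovery can be proved. Every such result depends on the
first step, since pruning cannot restore an edge that the MLE has discarded.

In this paper, we show that the MLE does discard true edges, including strong ones, and we
determine how many. Suppose that all edges have partial correlation at least $\kappa$. Call
an edge \emph{strong} if its partial correlation is at least $1/5$, and put
\begin{equation}\label{eq:psi}
\psi:=d\,\min\Bigl\{\frac1{\kappa^2n},\frac1{\sqrt n}\Bigr\}.
\end{equation}
With high probability, the Gaussian MLE loses $O(\psi\log d)$ strong edges on any connected
graph (Corollary~\ref{cor:recovery}). Our main result is the converse
(Theorem~\ref{thm:lower}). If $d$ is large, $\kappa$ is below an absolute constant,
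$n\ge\log^{80}d$ and $\psi\ge\log^{18}d$, then there is a weighted tree of maximum degree
three on which the MLE loses at least $\psi/\log^{18}d$ strong edges with high probability.

Up to logarithms, the worst-case sample size needed to retain all strong edges is thus
$\min\{d/\kappa^2,d^2\}$. The obstacle is the estimator, since the same trees can be
recovered exactly from $O(\kappa^{-2}\log d)$ observations. For fixed small $\kappa$ the gap
is exponential, and we obtain the sample complexity of pruning up to logarithms. No method
that returns a subgraph of the MLE graph recovers all models from $d/\log^{18}d$
observations. Spectral-LCGGM, with a large enough edge budget and a final threshold, does so
from $O(d\log d)$. Section~\ref{sec:hr} gives the H\"usler--Reiss versions.

\subsection*{Related work.}
Pruning a sign-constrained MLE was proposed by \citet{SH2015} for Gaussian models under total
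positivity (\MTPtwo{}). They justified thresholding in fixed dimension and for a graph with
one edge, and conjectured entrywise rates comparable to those of $\ell_1$-penalized methods.
\citet{LUZ2019} studied the graph of that estimator, \citet{WRU2020} pointed out the lack of
high-dimensional guarantees for thresholding it, and \citet{EAR2026a} replaced thresholding
by spectral sparsification. The closest high-dimensional results concern average losses.
\citet{SGJ2020} obtained the rate $\sqrt{\log d/n}$ per variable in symmetrized Stein loss
under \MTPtwo{}, and showed that the sign constraints bias the top eigenvalue of the
covariance estimate. \citet{YCP2021} and \citet{Pavez2022} treated this loss for Laplacians.
Our upper bound starts from the basic inequality for this loss and adds a cone argument of
the kind used for the lasso. Its $n^{-1/2}$ branch is essentially the known rate. Bounds on
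an average loss do not decide whether the error is spread thinly or removes whole edges, and
that is what our lower bound settles. Other methods are known to need only logarithmically
many observations for fixed $\kappa$. Examples are spanning tree methods
\citep{ChowLiu1968,EV2022} and, for full-rank \MTPtwo{} models of any condition number, the
greedy method of \citet{KKMM2020}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $L:=\log d$, and $c,C$ denote positive absolute constants that may change from
line to line.

\subsection{Graphs, Laplacians, and Electrical Networks}

For vertices $u,v$, let $b_{uv}$ be the difference of the $u$th and $v$th standard basis
vectors. Nonnegative weights $w_e$ on the pairs $e=uv$ define the Laplacian
$K=\sum_ew_eb_eb_e^\top$. Its edges are the pairs of positive weight, and its weighted
degrees are $k_v=K_{vv}$. All our graphs are connected. For a symmetric matrix $M$ we write
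$M(x,y):=x^\top My$. The \emph{effective resistance} and the \emph{partial correlation} of
$uv$ are
\[
\Gamma^K_{uv}:=K^+(b_{uv},b_{uv}),\qquad \rho_{uv}(K):=\frac{w_{uv}}{\sqrt{k_uk_v}},
\]
where $K^+$ is the pseudoinverse. We use the following standard facts
\citep[Chapters 2 and 4]{LP2016}.
\begin{enumerate}
\item[(E1)] $\Gamma^K$ is a metric, $w_e\Gamma^K_e\le1$, and $\sum_ew_e\Gamma_e^K$ is the
number of vertices minus one.
\item[(E2)] The potential $K^+b_{uv}$ is harmonic outside $\{u,v\}$, largest at $u$ and
smallest at $v$. Hence $K^+(b_{uv},b_{xv})\ge0$ and
$|K^+(b_{uv},b_{xx'})|\le\Gamma^K_{uv}$ for all $x,x'$.
\item[(E3)] If a cut of total weight $\sigma$ separates $u$ from $v$, then
$\Gamma^K_{uv}\ge1/\sigma$.
\item[(E4)] If $y=\sum_eI_eb_e$ for a flow $I$ on the edges, then $K^+(y,y)$ is at most the
energy $\sum_eI_e^2/w_e$.
\item[(E5)] Suppose the graph is the union of two parts sharing a single vertex. Then the
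pseudo-determinant $\Det K$ is a fixed multiple of the product of those of the parts.
Zero-sum vectors supported in different parts are orthogonal for $K^+$, and on zero-sum
vectors within one part $K^+$ agrees with the pseudoinverse of that part.
\end{enumerate}

For $\eta>1$, the algorithm of \citet{BSS2012} (BSS) returns a reweighted subgraph
$\widetilde K$ of $K$ with at most $\lceil\eta(d-1)\rceil$ edges and
\begin{equation}\label{eq:bss}
(1-\varepsilon_\eta)K\preceq\widetilde K\preceq(1+\varepsilon_\eta)K,
\qquad\varepsilon_\eta=2\sqrt\eta/(\eta+1).
\end{equation}

\subsection{Laplacian-Constrained Gaussian Graphical Models}

Let $K^\star$ be the true Laplacian, with edge set $E^\star$ and weights $w^\star_e$. The
LCGGM is the law of $X\sim N(0,\Sigma)$ with $\Sigma=(K^\star)^+$. Its variogram
$\Gamma_{uv}=\operatorname{Var}(X_u-X_v)$ is the effective resistance of $K^\star$. If the
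graph is a tree, the increments of $X$ along its edges are independent, with variances
$\Gamma_e=1/w_e^\star$.

From $n$ independent observations we form $S=n^{-1}\sum_iX^{(i)}X^{(i)\top}$ and
$\oG_e=S(b_e,b_e)$. The log-likelihood is, up to an affine change,
\begin{equation}\label{eq:loglik}
\ell(K)=\log\Det K-\sum_ew_e\oG_e .
\end{equation}
If all $\oG_e>0$, it has a unique maximizer $K$ among the Laplacians supported on any given
connected set $F$ of pairs \citep{YCP2021,Pavez2022}. We call this the \emph{fit on $F$}.
Since $\partial\ell/\partial w_e=\Gamma^K_e-\oG_e$, it satisfies
\begin{equation}\label{eq:kkt}
\Gamma^K_e\le\oG_e\quad\text{for all }e\in F,\qquad\text{with equality if }w_e>0.
\end{equation}
The MLE $\hK$ is the fit on all pairs. We write $\hw$ and $\hG$ for its weights and
resistances, and say that an edge $e\in E^\star$ is \emph{lost} if $\hw_e=0$.

Polarization, the chi-square tail bound and a union bound give an absolute constant $C_0$
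with the following property. If there are at most $d$ vertices, $n\ge L$ and
$\varepsilon=C_0\sqrt{L/n}$, then the event
\begin{equation}\label{eq:good}
\cG:=\Bigl\{\,|(S-\Sigma)(b_e,b_f)|\le\varepsilon\sqrt{\Gamma_e\Gamma_f}
\ \text{ for all pairs }e,f\Bigr\}
\end{equation}
has probability at least $1-1/d$.

\subsection{H\"usler--Reiss Graphical Models}\label{sec:hr_prelim}

A H\"usler--Reiss Pareto vector $Y$ with variogram $\Gamma$ takes values in
$\{y:\max_vy_v>0\}$. Given $Y_v>0$, it has the law of $\zeta\one+G$. Here $\zeta$ is
standard exponential, and $G$ is an independent Gaussian vector with $G_v=0$, means
$-\Gamma_{uv}/2$ and variogram $\Gamma$ \citep{EH2020}. The model is \EMTPtwo{} exactly when
$\Gamma$ is the effective resistance of a Laplacian $K^\star$, whose graph then encodes
extremal conditional independence \citep{REZ2023}.

Given a sample from $Y$, let $\oG^{(v)}_{ux}$ be the sample variance of $Y_u-Y_x$ over the
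observations with $Y_v>0$. The \emph{empirical variogram} is the average of the $\oG^{(v)}$
over $v$. These are the estimators of \citet{EV2022} when the margins are known. The
\emph{surrogate MLE} of \citet{REZ2023} maximizes \eqref{eq:loglik} with such an estimate as
$\oG$.

\section{Laplacian-Constrained Gaussian Graphical Models}\label{sec:lcggm}

All proofs are in Appendix~\ref{sec:proofs}.

\subsection{An Upper Bound and Support Recovery}

We start with a deterministic bound. It involves neither the number of edges nor the
spectrum of $K^\star$.

\begin{theorem}\label{thm:upper}
Let $K^\star$ have at most $d$ vertices and $\rho_e(K^\star)\ge\kappa$ for all
$e\in E^\star$. Suppose that $|\oG_e-\Gamma_e|\le\varepsilon\Gamma_e$ for all pairs, where
$\varepsilon\le1/2$. Then the fit $K$ on any $F\supseteq E^\star$ satisfies
\[
\sum_{\text{pairs }e}\bigl(\rho_e(K)-\rho_e(K^\star)\bigr)^2
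\le C\,d\,\min\{\varepsilon^2/\kappa^2,\ \varepsilon\}.
\]
\end{theorem}

Spectral-LCGGM applies BSS with parameter $\eta$ to $\hK$ and returns the fit
$K^{\mathrm{refit}}$ on the edges that remain.

\begin{corollary}\label{cor:recovery}
Let $K^\star$ be as in Theorem~\ref{thm:upper}, and let $n\ge C\log d$. With probability at
least $1-1/d$, the following hold.
\begin{enumerate}
\item[(a)] The MLE loses at most $C\psi\log d$ strong edges. It loses none if
$n\ge C\min\{d/\kappa^2,d^2\}\log d$.
\item[(b)] If $n\ge C\kappa^{-4}d\log d$ and $\eta\ge64/\kappa^2$, then
$E^\star=\{e:\rho_e(K^{\mathrm{refit}})>\kappa/2\}$.
\end{enumerate}
\end{corollary}

\subsection{A Matching Lower Bound}

Corollary~\ref{cor:recovery} bounds the largest error by the sum of all squared errors, so
one might expect its factor $d$ to be an artifact. Our main theorem shows that it is not.

\begin{theorem}\label{thm:lower}
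There are absolute constants $\kappa_0>0$ and $d_0$ with the following property. Let
$d\ge d_0$, $0<\kappa\le\kappa_0$ and $n\ge\log^{80}d$, and suppose that $\psi$ in
\eqref{eq:psi} is at least $\log^{18}d$. Then there is a weighted tree $K^\star$ on at most
$d$ vertices, with maximum degree three and $\rho_e(K^\star)\ge\kappa$ on all edges, such
that
\[
\PP\Bigl(\text{the MLE loses at least }\psi/\log^{18}d\text{ strong edges}\Bigr)
\ge1-(\log d)^{-1/3}.
\]
\end{theorem}

The range of sample sizes covered is
\[
\log^{80}d\le n\le\min\Bigl\{\frac{d}{\kappa^2\log^{18}d},\ \frac{d^2}{\log^{36}d}\Bigr\}.
\]
The lost edges have weight exactly zero. They are therefore missing from the output of every
method that selects a subgraph of the MLE graph, whatever its sparsifier, tuning rule or
refitting step, and even if it is told the true graph.

\begin{remark}\label{rem:mst}
Trees are easy to learn by other means, as in \citet{ChowLiu1968} and \citet{EV2022}. Let
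$K^\star$ be a tree with edge partial correlations at least $\kappa$. Adjacent edges satisfy
$\kappa^2\le w^\star_e/w^\star_f=\Gamma_f/\Gamma_e$. So if $e$ lies on the path between
nonadjacent vertices $u,v$, the rest of that path has resistance $R\ge\kappa^2\Gamma_e$. On
$\cG$ we get $\oG_{uv}-\oG_e\ge R(1-2\varepsilon-2\sqrt2\,\varepsilon/\kappa)$, which is
positive for $\varepsilon\le\kappa/8$. Hence the minimum spanning tree of $\oG$ is the true
tree once $n\ge C\kappa^{-2}\log d$.
\end{remark}

\subsection{The Tree}\label{sec:tree}

We specify each edge by its resistance $\Gamma_e=1/w^\star_e$. Set
\[
B:=\Bigl\lfloor\min\Bigl\{\frac1{2\kappa^2},\frac{\sqrt n}{L}\Bigr\}\Bigr\rfloor,\qquad
H:=\Bigl\lceil\log_2\frac{nL^{10}}{B}\Bigr\rceil,\qquad
h:=\lceil40\log_2L\rceil,\qquad r:=2^{H/2+h/10}.
\]
Let $N$ be the largest power of two with $D:=N2^H\le d/8$, and let $g$ be the least integer
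with $4^g\ge\sqrt B\,L^7$. The tree has three kinds of pieces.
\begin{itemize}
\item A \emph{block} is a complete binary tree with leaves at height $0$ and root at height
$H$. An edge has the height $j$ of its lower endpoint, and its resistance is
\[
R_0:=Br,\qquad R_j:=r\,2^{-j/2-\min(j,h)/10}\quad(1\le j<H).
\]
\item A \emph{stalk} is a path with resistances $1,4,\dots,4^{g-1},4^g,4^{g-1},\dots,4,1$.
\item The \emph{skeleton} is a complete binary tree with unit resistances, root $v_0$ and
$2N$ terminal vertices.
\end{itemize}
Each of the $N$ terminal vertices on the left of $v_0$ is made the root of a block. Each of
the $N$ on the right is joined by a stalk to the root of a block. This gives a tree with two
\emph{halves}, which share only $v_0$. The middle edge of a stalk has partial correlation
exactly $1/5$, and it is these edges that are lost.

Here is an outline of the proof. Chance correlations make it profitable to join distant
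leaves by false edges of tiny weight. We first fit the two halves separately. Even after
these fits, many pairs of leaves in opposite halves violate \eqref{eq:kkt}, so the MLE must
put a substantial total weight on edges between the halves. The resistances in a block grow
more slowly than the block branches, so its root is electrically close to the set of its
leaves. The false edges therefore act in parallel and bypass the stalk. The fitted resistance
across the middle edge falls below its sample value, and \eqref{eq:kkt} forces its weight to
vanish.

\section{H\"usler--Reiss Graphical Models}\label{sec:hr}

Spectral-HR is Spectral-LCGGM with a variogram estimate as input. Theorem~\ref{thm:upper} is
deterministic, so it applies to any such estimate. The lower bound transfers for exact Pareto
observations, so it is present even without the bias caused by choosing a threshold.

\begin{corollary}\label{cor:hr}
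\leavevmode
\begin{enumerate}
\item[(a)] Let $K^\star$ and a variogram estimate $\oG$ satisfy the assumptions of
Theorem~\ref{thm:upper}. The surrogate MLE loses at most
$Cd\min\{\varepsilon^2/\kappa^2,\varepsilon\}$ strong edges. If
$\varepsilon\le c\kappa^2/\sqrt d$ and $\eta\ge64/\kappa^2$, then thresholding the partial
correlations of Spectral-HR at $\kappa/2$ gives $E^\star$.
\item[(b)] Let $d,\kappa,n$ be as in Theorem~\ref{thm:lower}, and let $\Gamma$ be the
variogram of its tree. Take independent H\"usler--Reiss Pareto observations with variogram
$\theta\Gamma$. For every $\theta>0$ and every vertex $v$, the conclusion of that theorem
holds for the surrogate MLE based on $\oG^{(v)}$, given that exactly $n+1$ observations have
$Y_v>0$. For all sufficiently small $\theta$, depending on $d,\kappa,n$, it also holds for
the empirical variogram of $n+1$ observations, with probability at least
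$1-2(\log d)^{-1/3}$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

The false edges of the Laplacian MLE can do more harm than making its graph dense. Each may
be negligible while together they replace a strong true edge. In the worst case, this makes
every pruning method require a sample size at least nearly linear in the dimension. For fixed
$\kappa$, spectral sparsification with refitting and thresholding attains this limit up to
logarithms. To go below it, a method must change the first fit or be able to add edges
afterwards.

Several limitations remain. The logarithmic exponents are not optimized, and the lower bound
says nothing about moderate dimensions. Our trees have unequal weights, although for fixed
$\kappa$ adjacent weights differ by a bounded factor. We do not determine the threshold for
unweighted graphs. The dependence on $\kappa$ is sharp for strong edges, but for exact
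recovery of all edges our bounds leave a gap between $\kappa^{-2}$ and $\kappa^{-4}$.
Finally, our recovery guarantee uses a lower bound on $\kappa$, and does not cover the choice
of $\eta$ by an information criterion.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu_i$ be the eigenvalues of $K\Sigma$ on $\one^\perp$, and consider the symmetrized
Stein loss
\[
J:=\sum_i\frac{(\mu_i-1)^2}{\mu_i}=\tr\bigl((K-K^\star)(\Sigma-K^+)\bigr)
=\sum_e(w_e-w_e^\star)(\Gamma_e-\Gamma^K_e).
\]
Write $\rho_e=\rho_e(K)$ and $\rho^\star_e=\rho_e(K^\star)$.

\emph{Step 1 ($J$ controls the entries).}
The Laplacian $M=K+K^\star$ satisfies $M\preceq2\diag(M)$, so
\begin{equation}\label{eq:entries}
\sum_{u,v}\frac{(K-K^\star)_{uv}^2}{M_{uu}M_{vv}}
\le4\bigl\|(M^+)^{1/2}(K-K^\star)(M^+)^{1/2}\bigr\|_F^2
=4\sum_i\Bigl(\frac{\mu_i-1}{\mu_i+1}\Bigr)^2\le J.
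\end{equation}
Put $\delta_v=(K-K^\star)_{vv}/M_{vv}\in(-1,1)$, so that $\sum_v\delta_v^2\le J$. We have
\[
\frac{2w_{uv}}{\sqrt{M_{uu}M_{vv}}}=\rho_{uv}\sqrt{(1+\delta_u)(1+\delta_v)},
\]
which differs from $\rho_{uv}$ by at most $2\rho_{uv}(|\delta_u|+|\delta_v|)$. The same
holds for $K^\star$ with $-\delta$ in place of $\delta$. Every Laplacian has
$\sum_v\rho_{uv}^2\le\sum_vw_{uv}/k_u=1$. With \eqref{eq:entries}, this gives
\begin{equation}\label{eq:rhoJ}
\sum_e(\rho_e-\rho_e^\star)^2\le CJ.
\end{equation}
It also shows that each vertex has at most $\kappa^{-2}$ true neighbors. For
$e=uv\in E^\star$ let $x_e=(1-w_e/w_e^\star)_+$. Since
\[
\frac{w_e}{w^\star_e}=\frac{\rho_e}{\rho_e^\star}
\sqrt{\frac{(1+\delta_u)(1+\delta_v)}{(1-\delta_u)(1-\delta_v)}}
\ge\frac{\rho_e}{\rho^\star_e}(1-|\delta_u|)(1-|\delta_v|),
\]
we have $x_e\le|\rho_e-\rho_e^\star|/\kappa+|\delta_u|+|\delta_v|$. Hence
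$\sum_{E^\star}x_e^2\le CJ/\kappa^2$.

\emph{Step 2 (bounding $J$).}
By \eqref{eq:kkt} and $E^\star\subseteq F$, we have
$\sum_e(w_e-w^\star_e)(\oG_e-\Gamma^K_e)\le0$. Therefore
$J\le\varepsilon\sum_e|w_e-w_e^\star|\Gamma_e$. By (E1) and \eqref{eq:kkt},
$\sum_ew_e\oG_e=\sum_ew^\star_e\Gamma_e\le d$, so
$\sum_e(w_e-w^\star_e)\Gamma_e\le2\varepsilon d$. It follows that
\[
J\le2\varepsilon^2d+2\varepsilon\sum_{e\in E^\star}w_e^\star\Gamma_e\,x_e .
\]
The numbers $w_e^\star\Gamma_e$ lie in $[0,1]$ and sum to at most $d$. So the last sum is at
most $d$, and by Cauchy--Schwarz it is at most $C\sqrt{dJ}/\kappa$. Thus
$J\le Cd\min\{\varepsilon,\varepsilon^2/\kappa^2\}$, and \eqref{eq:rhoJ} completes the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Apply Theorem~\ref{thm:upper} on $\cG$. Each lost strong edge contributes at least $1/25$ to
its left-hand side, which gives (a). Under the assumption of (b), every fit on a superset of
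$E^\star$ has all partial correlations within $\kappa/3$ of the truth. In particular
$\rho_e(\hK)>\kappa/2$ on $E^\star$. By \eqref{eq:bss},
$|\widetilde K_{uv}-\hK_{uv}|\le\varepsilon_\eta(\hK_{uu}\hK_{vv})^{1/2}$ with
$\varepsilon_\eta\le\kappa/4$. So the sparsifier keeps $E^\star$, and $K^{\mathrm{refit}}$
is itself a fit on a superset of $E^\star$.
\end{proof}

\subsection{Deterministic Lemmas for the Tree}\label{sec:det}

From now on $K^\star$ is the tree of Section~\ref{sec:tree}, the assumptions of
Theorem~\ref{thm:lower} hold, and $\varepsilon=C_0\sqrt{L/n}$. By the choice of $\kappa_0$
and $d_0$ we may assume $B\ge B_0$, where $B_0\ge100$ is an absolute constant fixed in
Lemma~\ref{lem:low}. The constants $c,C$ do not depend on $B_0$. We take $d$ large, and
$o(1)$ is uniform as $d\to\infty$.

A \emph{leaf} is a block vertex of height $0$, and all other vertices are \emph{inner}. Each
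half has $D$ leaves. A \emph{twig} is the subtree formed by a vertex of height $h$ and its
descendants. The \emph{core} consists of the skeleton and the stalks, including the block
roots. Let $R_*$ be its resistance diameter, and put
\[
\lambda:=\sum_{j<h}R_j\in[Br,(B+3)r],\qquad\omega:=\lambda/\sqrt n .
\]
The definitions give $2^H\ge\sqrt nL^{11}\ge L^{51}$,
$d/2^H\ge\psi/(4L^{11})$, $r\asymp L^9\sqrt{n/B}$, $\omega\asymp\sqrt BL^9$ and
$R_*\asymp\sqrt BL^7$. Consequently
\begin{equation}\label{eq:param}
\begin{gathered}
h<H\le2L,\qquad d/16<D\le d/8,\qquad N\ge\psi/(64L^{11}),\qquad r\ge L^{29},\qquad
2^H\asymp r^2/L^8,\\
\varepsilon B=o(1),\qquad\varepsilon^2Br=o(1),\qquad
\varepsilon Br\le C\sqrt L\,\omega,\qquad R_*\le\min\{r,C\omega/L^2\}.
\end{gathered}
\end{equation}
For $j\ge1$ we have $r2^{-0.6j}\le R_j\le2^{0.6(H-j)}$ and $R_{j-1}\ge\sqrt2R_j$. Summing,
\begin{equation}\label{eq:sums}
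\sum_{j\ge1}R_j\le3r,\qquad\sum_{j\ge h}R_j\le\frac{4r}{L^{24}},\qquad
\sum_{j\ge1}2^jR_j\le C2^H,\qquad\sum_{j\ge1}2^jR_j^2\le Cr^2 .
\end{equation}
The tree has at most $4D+CNL\le d$ vertices, all resistances are at least $1$, and the
resistance diameter is at most $3Br$. A leaf edge has
$\rho_e^2=1/(2+2^{0.6}B)\ge1/(2B)\ge\kappa^2$, and every other edge has $\rho_e\ge1/9$. So
the tree belongs to the class in Theorem~\ref{thm:lower}.

Let $K^\circ$ be the fit on the pairs that lie within one half, with weights $w^\circ$,
resistances $\Gamma^\circ$ and $\Sigma^\circ=(K^\circ)^+$. By (E5), it is the union of the
separate MLEs of the two halves. The remaining pairs are \emph{cross pairs}.

In this subsection we work on $\cG$, and $K$ is either $\hK$ or $K^\circ$. In both cases
\eqref{eq:kkt} applies to all tree edges, and to all pairs on the tree path between the
endpoints of an edge of $K$. In particular $w_e\le2/\Gamma_e$ on tree edges, and
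$\Gamma^K\le(1+\varepsilon)\Gamma$ on all pairs by (E1). An edge of $K$ outside the tree is
\emph{false}. Let $s_v$ be the total weight of the false edges at $v$, and let $R(v)$ be the
smallest resistance of a tree edge at $v$.

\begin{lemma}[False edges are light]\label{lem:light}
\leavevmode
\begin{enumerate}
\item[(a)] If $v$ is inner, then $k_v\le C/R(v)$ and
$s_v\le C\varepsilon\sqrt{Br}\,R(v)^{-3/2}$.
\item[(b)] If $a$ is a leaf with parent $u$, then $s_a\le C\varepsilon/r$ and
$1/(2Br)\le k_a\le3/(Br)$. For every nonempty set $Z$ of false neighbors of $a$,
\[
\sum_{x\in Z}w_{ax}\le\frac{C}{Br^2}\max_{x\in Z}S(b_{au},b_{xu}).
\]
\item[(c)] An edge between two leaves has weight at most $C\varepsilon/(Br)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $vu$ be a tree edge. Let $Z$ be a nonempty set of false neighbors $x$ of $v$ whose tree
path from $v$ passes through $u$. For these $\Sigma(b_{vu},b_{xu})=0$, so
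\[
\beta:=\max_{x\in Z}S(b_{vu},b_{xu})\le\varepsilon\sqrt{3Br\,\Gamma_{vu}}=o(\Gamma_{vu}).
\]
For $x\in Z$, (E2) and \eqref{eq:kkt} give
\[
0\le2K^+(b_{vu},b_{xu})=\Gamma^K_{vu}+\Gamma^K_{ux}-\Gamma^K_{vx}
\le\Gamma^K_{vu}+\oG_{ux}-\oG_{vx}\le\Gamma^K_{vu}-\oG_{vu}+2\beta .
\]
Hence $K^+(b_{vu},b_{xu})\le\beta$ and $\Gamma^K_{vu}\ge\Gamma_{vu}/2$. The function
$\varphi(x)=K^+(b_{vu},b_{xu})/\Gamma^K_{vu}$ equals $1$ at $v$ and $0$ at $u$, is harmonic
on the set $V'$ of other vertices, and is at most $2\beta/\Gamma_{vu}$ on $Z$.

Let $K'$ be the principal submatrix of $K$ on $V'$. It is positive definite with
nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Let
$\nu_x=w_{vx}$ on $Z$ and $\nu_x=0$ elsewhere, and put $s=\one^\top\nu$. On $V'$ we have
$\varphi=K'^{-1}(w_{vx})_{x\in V'}\ge K'^{-1}\nu$. By Cauchy--Schwarz,
\[
\frac{2\beta}{\Gamma_{vu}}\,s\ge\nu^\top\varphi\ge\nu^\top K'^{-1}\nu
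\ge\frac{s^2}{\one^\top K'\one}\ge\frac{s^2}{k_v+k_u}.
\]
Therefore
\begin{equation}\label{eq:key}
\sum_{x\in Z}w_{vx}\le\frac{2\beta}{\Gamma_{vu}}(k_v+k_u)
\le C\varepsilon\sqrt{Br/\Gamma_{vu}}\,(k_v+k_u).
\end{equation}

Since $Z$ is nonempty, $u$ is inner. If $v$ is inner too, then $R(v)$, $R(u)$ and
$\Gamma_{vu}$ are within a factor $4$ of each other. Let $\Lambda$ be the maximum of
$k_vR(v)$ over inner vertices. Summing \eqref{eq:key} over at most three neighbors $u$ gives
$s_vR(v)\le C\varepsilon\sqrt{Br/R(v)}\,\Lambda=o(\Lambda)$. Thus
$\Lambda\le6+o(\Lambda)$, and (a) follows.

For a leaf $a$, \eqref{eq:key} and (a) give $s_a\le C\varepsilon(k_a+1/r)$, while
$k_a\le2/(Br)+s_a$. So $s_a\le C\varepsilon/r=o(1/(Br))$. The lower bound on $k_a$ is (E3),
and the last claim of (b) is the first inequality in \eqref{eq:key}. Finally, if the false
neighbor $x$ is a leaf, harmonicity at $x$ gives $w_{ax}/k_x\le\varphi(x)\le C\varepsilon$.
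This proves (c).
\end{proof}

Put $\pi_v=1$ for leaves and $\pi_v=B^{-1/2}$ for inner vertices. By
Lemma~\ref{lem:light}, a block vertex of height $i<H$ has
$\pi_vs_v\le C2^{0.9i}\varepsilon/r$. A block edge $e$ of height $j$ has $2^{j-i}$ vertices
of height $i$ below it, so
\begin{equation}\label{eq:load}
\sum_{v\text{ below }e}\pi_vs_v\le C2^j\varepsilon/r .
\end{equation}

\begin{lemma}[Blocks stay intact]\label{lem:intact}
Every block edge $e$ has $w_e\ge1/(7\Gamma_e)$.
\end{lemma}

\begin{proof}
Let $e=uv$ with $v$ the child, and put $\delta=(w_e+s_v)\Gamma^K_e$. By
Lemma~\ref{lem:light}, $s_v\Gamma_e=o(1)$, so it suffices to show $\delta\ge1/6$. If $v$ is
a leaf, then $\delta\ge1$ by (E3).

Otherwise let $v_1,v_2$ be the children of $v$, joined to it with weights $w_1\ge w_2$. Put
$G(x,x')=K^+(b_{xv},b_{x'v})$, which lies in $[0,\Gamma^K_{x'v}]$ by (E2). A unit current
from $x'\ne v$ to $v$ satisfies $\sum_xw_{vx}G(x,x')=1$. Moreover,
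$K^+(b_{v_1u},b_{v_2u})\ge0$ reads $G(v_1,u)+G(v_2,u)\le G(v_1,v_2)+\Gamma^K_e$. Taking
$x'=u$ gives
\[
1-\delta\le(w_1-w_2)G(v_1,u)+w_2\bigl(G(v_1,u)+G(v_2,u)\bigr)
\le w_1\Gamma^K_e+w_2G(v_1,v_2).
\]
Taking $x'=v_1$ gives $w_1\Gamma^K_{vv_1}+w_2G(v_1,v_2)\le1$. Hence
$w_1(\Gamma^K_{vv_1}-\Gamma^K_e)\le\delta$. If $w_1>0$, then
$\Gamma^K_{vv_1}=\oG_{vv_1}\ge\sqrt2(1-\varepsilon)\Gamma_e\ge1.4\,\Gamma^K_e$. In either
case $w_1\Gamma_e^K\le2.5\,\delta$. By (E3),
$1\le k_v\Gamma^K_e\le2w_1\Gamma^K_e+\delta\le6\delta$.
\end{proof}

Since $K$ dominates its own restriction to the block edges, their Gram matrix satisfies
\begin{equation}\label{eq:gram}
\bigl(K^+(b_e,b_f)\bigr)_{e,f}\preceq\diag(1/w_e)\preceq7\diag(\Gamma_e).
\end{equation}
The difference of the first two matrices is positive semidefinite. With
$\sigma_e=\sum_{v\text{ below }e}s_v$, (E3) bounds its diagonal entries by
$1/w_e-1/(w_e+\sigma_e)\le49\sigma_e\Gamma_e^2$. For $e$ of height $j\ge1$, this is at most
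$C\sqrt B\varepsilon r2^{-\min(j,h)/5}$ by \eqref{eq:load}. Cauchy--Schwarz now bounds the
off-diagonal entries. Together with \eqref{eq:good}, for distinct block edges $e,f$ of
heights $i,j\ge1$ we obtain
\begin{equation}\label{eq:innerpair}
|K^+(b_e,b_f)|+|S(b_e,b_f)|\le C\sqrt B\,\varepsilon r\,2^{-(\min(i,h)+\min(j,h))/10}.
\end{equation}

For a leaf $a$ with parent $u$, write $l_a=b_{au}$. If $x,x'$ are inner, the potential
$\varphi=K^+b_{xx'}$ is harmonic at $a$. So
$\varphi(a)-\varphi(u)=\sum_v(w_{av}/k_a)(\varphi(v)-\varphi(u))$, where only false edges
contribute. By (E2), Lemma~\ref{lem:light}(b) and \eqref{eq:good},
\begin{equation}\label{eq:leafpair}
|K^+(l_a,b_{xx'})|\le4Br\,s_a\Gamma_{xx'},\qquad
|S(l_a,b_{xx'})|\le\varepsilon\sqrt{Br\,\Gamma_{xx'}} .
\end{equation}

If $v$ lies in a twig with root $u$, let $y_v=b_{vu}$. Otherwise let $y_v=0$. Define the
\emph{slack} of $v$ as
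\[
t_v:=(S-\Sigma^\circ)(y_v,y_v).
\]
It is nonnegative by \eqref{eq:kkt}. By (E5) it depends only on the entries of $\oG$ within
the half of $v$.

\begin{lemma}[Slack of a distant pair]\label{lem:slack}
If $v$ and $x$ do not lie in a common twig, then
\[
\Bigl|\oG_{vx}-\Gamma^\circ_{vx}-\bigl(t_v+t_x-2S(y_v,y_x)+2\Sigma^\circ(y_v,y_x)\bigr)\Bigr|
\le C\omega/L^2
\]
and $\Sigma^\circ(y_v,y_x)\ge-C\omega/L^2$. For a cross pair, $\Sigma^\circ(y_v,y_x)=0$.
\end{lemma}

\begin{proof}
Split the tree path to write $b_{vx}=y_v-y_x+q_v-q_x+p$. Here $q_v$ and $q_x$ correspond to
disjoint ascending paths of block edges of height at least $h$, and $p$ corresponds to a path
in the core. Any of these may be empty. We claim that in the expansions of
$S(b_{vx},b_{vx})$ and $\Sigma^\circ(b_{vx},b_{vx})$, the terms involving $q_v$, $q_x$ or
$p$ are $O(\omega/L^2)$, apart from the diagonal terms of block edges. Those diagonal terms
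cancel in the difference, by Lemma~\ref{lem:intact} and \eqref{eq:kkt}.

Terms involving $p$ are $O(R_*)$, by (E2) for $\Sigma^\circ$, and by \eqref{eq:good} and
$\varepsilon^2Br\le1$ for $S$. Next,
$\sum_{j\ge1}2^{-\min(j,h)/10}\le C$ and $\sum_{h\le j<H}2^{-h/10}\le2/L^3$. So by
\eqref{eq:innerpair}, pairs of distinct non-leaf block edges, at least one of height at
least $h$, contribute at most $C\sqrt B\varepsilon r/L^3$. By \eqref{eq:leafpair} and
\eqref{eq:sums}, a leaf edge paired with $q_v$ or $q_x$ contributes at most
$C\varepsilon Br/L^{12}$. By \eqref{eq:param}, this proves the claim and the first
assertion.

For the second, we may assume $y_v,y_x\neq0$. Then $y_v+q_v=b_{vu}$ and $y_x+q_x-p=b_{xu}$
for a vertex $u$ on the path. By (E2), $\Sigma^\circ(b_{vu},b_{xu})\ge0$, and by the claim
this differs from $\Sigma^\circ(y_v,y_x)$ by $O(\omega/L^2)$. The last assertion is (E5).
\end{proof}

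\subsection{Probabilistic Lemmas for the Tree}

Define $z>0$ by
\[
e^{-z^2/2}=\frac{B}{DL}.
\]
Since $\psi\ge L^{18}$, we have $B\le\sqrt n/L\le d/L^{19}$. So $1\le z^2\le3L$, and
$z^2\ge L$ if $B\le\sqrt d$. Call a leaf $a$ \emph{low} if $t_a\le(z+1/z)\omega$. The next
lemma says that fitting one half leaves many slacks at the level needed for the chance
correlations within that half. The other half then supplies new correlations above that
level.

\begin{lemma}[Many leaves are low]\label{lem:low}
If $B_0$ is large enough, then with probability at least $1-C\sqrt{\log L/L}$, each half has
at least $cD/\sqrt L$ low leaves.
\end{lemma}

\begin{proof}
Fix a half, let $K=K^\circ$, and work on $\cG$. Whether or not $B\le\sqrt d$, we have
$z^2B\ge B_0L$. Hence $\sqrt B\varepsilon r\le C_0z\omega/\sqrt{B_0}$. We choose $B_0$ so
that the two terms $C\sqrt B\varepsilon r$ below are at most $z\omega/4$.

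\emph{Step 1 (a leaf that is not low carries false weight).}
Expand $t_a$ along the twig. The diagonal terms vanish, and \eqref{eq:innerpair} and
\eqref{eq:leafpair} give $t_a\le C\sqrt B\varepsilon r+CBr^2s_a$. Put $\tau=1/(r\sqrt n)$.
It follows that, for an absolute $c_1>0$,
\begin{equation}\label{eq:notlow}
s_a\ge c_1z\tau\quad\text{if $a$ is not low},\qquad
s_a\le C\sqrt L\,\tau\quad\text{for every leaf},
\end{equation}
where the second bound is Lemma~\ref{lem:light}(b).

\emph{Step 2 (where this weight goes).}
Let $ax$ be a false edge, where the leaf $a$ is not low and $x$ is outside its twig. By
\eqref{eq:kkt} and Lemma~\ref{lem:slack},
\[
t_a+t_x\le2S(y_a,y_x)+C\omega/L^2 .
\]
If $x$ were inner, then
$S(y_a,y_x)\le\varepsilon\sqrt{3r\lambda}\le C\sqrt B\varepsilon r$, and $a$ would be low.
So $x$ is a leaf, and either $x$ is low or $S(y_a,y_x)>z\omega$. Call two leaves in
different twigs an \emph{outlier pair} if the last inequality holds. Thus each false edge at
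$a$ joins an outlier pair, stays within a twig, or ends at a low leaf.

\emph{Step 3 (the first two classes are light).}
For independent standard Gaussian vectors $\xi,\xi'\in\RR^n$ and $|t|<1$, we have
$\EE e^{t\langle\xi,\xi'\rangle}=(1-t^2)^{-n/2}$. With $t=z/\sqrt n$, this shows that a
given pair is an outlier pair with probability at most $2e^{-z^2/2}$. The expected number of
ordered outlier pairs is therefore at most $2DB/L$. By Lemma~\ref{lem:light}(c), each has
weight at most $C\sqrt L\tau/B$. So their total weight is bounded on $\cG$ by a nonnegative
random variable of mean at most $CD\tau/\sqrt L$.

Now consider the false edges from a leaf $a$, with parent $u$, to its own twig. Suppose first
that $B\le\sqrt d$. Each $S(b_{au},b_{xu})$ is the sample covariance of two independent
Gaussians of variance at most $2\lambda$, and there are fewer than $2^{h+1}$ vertices $x$. By
the same moment generating function, the positive part of their maximum has mean at most
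$C\lambda\sqrt{h/n}$. By Lemma~\ref{lem:light}(b), the weight of these edges is bounded on
$\cG$ by a variable of mean at most $C\sqrt h\,\tau\le Cz\tau\sqrt{\log L/L}$. If
$B>\sqrt d$, use Lemma~\ref{lem:light}(b) for inner $x$ and Lemma~\ref{lem:light}(c) for
leaves $x$. The weight is then at most $C\sqrt L\,\tau(B^{-1/2}+2^h/B)\le\tau/L$.

By Markov's inequality, outside an event of probability $C\sqrt{\log L/L}$, these two classes
contribute at most $c_1z\tau D/4$ to $\sum_as_a$. If at least $D/2$ leaves are low, we are
done. Otherwise \eqref{eq:notlow} shows that false edges of total weight at least
$c_1z\tau D/4$ end at low leaves. Each low leaf receives at most $C\sqrt L\tau$, and
$z\ge1$.
\end{proof}

For a leaf $a$, let $\xi_a\in\RR^n$ be the vector of the $n$ observations of $y_a^\top X$,
scaled to unit length.

\begin{lemma}[Many low cross pairs are aligned]\label{lem:aligned}
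With probability at least $1-C\sqrt{\log L/L}$, there is a set $\cM$ of at least
$cDB/L^{7/2}$ cross pairs of low leaves, with each leaf in at most $B$ pairs, such that
$\sqrt n\,\langle\xi_a,\xi_{a'}\rangle\ge z+3/z$ for all $aa'\in\cM$.
\end{lemma}

\begin{proof}
Apply an independent Haar-distributed $U\in SO(n)$ to the observation vectors of all edge
increments in the right half. This preserves the law of the data, and it changes no sample
covariance of increments within either half. So it does not change which leaves are low.

Condition on the data before the rotation, and assume that they satisfy $\cG$ and the
conclusion of Lemma~\ref{lem:low}. Choose $m$ low leaves in each half, where
$cD/\sqrt L\le m\le D$. For distinct leaves in the same half,
$|\langle\xi_a,\xi_x\rangle|$ is at most $2\varepsilon$ if they lie in different twigs, and
at most $4/B+2\varepsilon$ otherwise. For chosen leaves $a$ on the left and $a'$ on the
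right, put $Z_{aa'}=\sqrt n\langle\xi_a,U\xi_{a'}\rangle$. Define
\[
\Phi(U):=\max_{\cM}\sum_{aa'\in\cM}(Z_{aa'}-z-3/z),
\]
where $\cM$ ranges over the sets of such pairs that use each leaf at most $B$ times.

\emph{Step 1 (the mean).}
Call a pair \emph{marked} if $Z_{aa'}\ge z+4/z$, and let $P_1$ count the marked pairs. The
density of $Z_{aa'}$ is proportional to $(1-x^2/n)^{(n-3)/2}$, and is at least $ce^{-x^2/2}$
for $x^4\le n$. Integrating over $[z+4/z,z+5/z]$ gives
\[
\EE P_1\ge cm^2e^{-z^2/2}/z .
\]
Let $P_2$ count the ordered couples of distinct marked pairs that share a leaf. A uniform
unit vector has inner product at least $t\ge0$ with a fixed unit vector with probability at
most $e^{-nt^2/2}$. Apply this to the normalized sum of the vectors of the two unshared
leaves. If these have inner product $\gamma$, both pairs are marked with probability at most
$e^{-z^2/(1+\gamma)}$. This is at most $Ce^{-z^2}$ when $\gamma\le1/L$. The only other case
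is that $B\le\sqrt d$ and the two leaves share a twig. Then $\gamma\le1/2$ and $z^2\ge L$, so
the bound is at most $e^{-z^2/2}d^{-1/6}$. Therefore
\[
\EE P_2\le Cm^2e^{-z^2/2}\bigl(me^{-z^2/2}+2^hd^{-1/6}\bigr)
\le Cm^2e^{-z^2/2}B/L=o(B\,\EE P_1).
\]
Deleting all marked pairs at leaves that lie in more than $B$ of them removes at most $P_2/B$
pairs. Hence $\Phi\ge(P_1-P_2/B)/z$, and
$\EE\Phi\ge cm^2e^{-z^2/2}/z^2\ge cDB/L^3$.

\emph{Step 2 (concentration).}
Every admissible $\cM$ has at most $DB$ pairs. Classify couples of pairs according to whether
they share a twig on both sides, on one side, or on neither. This gives
\[
\Bigl\|\sum_{aa'\in\cM}\xi_a\xi_{a'}^\top\Bigr\|_F^2
\le DB\bigl(4^h+4\varepsilon B2^h+4\varepsilon^2DB\bigr)\le(DB)^2/L^{10}.
\]
So $\Phi$ is Lipschitz in the Frobenius norm with constant $\sqrt nDB/L^5$. A
$\Lambda$-Lipschitz function on $SO(n)$, $n\ge3$, deviates from its mean by more than $t$
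with probability at most $2e^{-cnt^2/\Lambda^2}$ \citep[Theorem~5.17]{Meckes2019}. Thus
$\Phi\ge cDB/L^3$, except with probability $2e^{-cL^4}$.

All summands of a maximizing $\cM$ are nonnegative. When the rotated data satisfy $\cG$,
which fails with unconditional probability at most $1/d$, each summand is at most $C\sqrt L$.
Then $|\cM|\ge cDB/L^{7/2}$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\cG$ and the conclusion of Lemma~\ref{lem:aligned}. For large $d$ this has
probability at least $1-L^{-1/3}$. The rest of the proof is deterministic.

\emph{Step 1 (cross edges increase the likelihood).}
For $aa'\in\cM$ we have $S(y_a,y_{a'})\ge(1-\varepsilon)(z+3/z)\omega$. Both leaves are low,
so Lemma~\ref{lem:slack} gives
\begin{equation}\label{eq:violation}
\Gamma^\circ_{aa'}-\oG_{aa'}\ge3\omega/z\ge\omega/\sqrt L .
\end{equation}
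We move weight from the leaf edges to these pairs. Let
\[
M:=\sum_{aa'\in\cM}\bigl(b_{aa'}b_{aa'}^\top-l_al_a^\top-l_{a'}l_{a'}^\top\bigr),
\qquad\alpha:=\frac{c_2}{\lambda\sqrt{nL}},
\]
with a small absolute $c_2>0$. In $K^\circ+\alpha M$, each leaf edge loses weight at most
$\alpha B=o(1/\lambda)$. By Lemma~\ref{lem:intact}, this matrix is a Laplacian and dominates
$K^\circ/2$.

For a matrix $A$, write $A^\sharp=(\Sigma^\circ)^{1/2}A(\Sigma^\circ)^{1/2}$. The
eigenvalues $\mu_i$ of $\alpha M^\sharp$ are at least $-1/2$, so
$\mu_i-\log(1+\mu_i)\le\min\{\mu_i^2,|\mu_i|\}$. Leaf edges satisfy \eqref{eq:kkt} with
equality. Hence
\begin{equation}\label{eq:taylor}
\ell(K^\circ+\alpha M)-\ell(K^\circ)
\ge\alpha\sum_{aa'\in\cM}(\Gamma^\circ_{aa'}-\oG_{aa'})-\Psi,
\qquad\Psi:=\sum_i\min\{\mu_i^2,|\mu_i|\}.
\end{equation}
For each pair in $\cM$, write $b_{aa'}=q+p$, where $q$ is the part of the path in blocks and
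$p$ is the part in the core. Then $M=M_1+M_2+M_2^\top+M_3$, where
\[
M_1=\sum_{\cM}\bigl(qq^\top-l_al_a^\top-l_{a'}l_{a'}^\top\bigr),\qquad
M_2=\sum_\cM qp^\top,\qquad M_3=\sum_\cM pp^\top .
\]
Let $Q$ be $\alpha M^\sharp$ with its eigenvalues clipped to $[-1,1]$. Then
$\Psi=\alpha\tr(M^\sharp Q)$, $\|Q\|_F^2\le\Psi$ and $Q\preceq I$. With
$A=M_1+M_2+M_2^\top$, we get
$\Psi\le\alpha\|A^\sharp\|_F\sqrt\Psi+\alpha\tr M_3^\sharp$. Since
$\tr M_3^\sharp\le2R_*|\cM|$, this yields
\begin{equation}\label{eq:huber}
\Psi\le\alpha^2\|A^\sharp\|_F^2+4\alpha R_*|\cM| .
\end{equation}

It remains to bound $\|A^\sharp\|_F$. By \eqref{eq:gram}, for any vectors $x_e$ indexed by
block edges,
\begin{equation}\label{eq:bessel}
\Bigl\|\Bigl(\sum_eb_ex_e^\top\Bigr)^\sharp\Bigr\|_F^2
\le7\sum_e\Gamma_e\,\Sigma^\circ(x_e,x_e).
\end{equation}
Let $m_e$ count the pairs in $\cM$ whose path contains $e$, so that $m_e\le B2^j$ at height
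$j$. Let $m_{ef}$ count those whose path contains both $e$ and $f$, except that $m_{ee}:=0$
for leaf edges. The coefficient of $b_eb_f^\top$ in $M_1$ is at most $m_{ef}$ in absolute
value. We have $m_{ef}\le1$ for two leaf edges and $m_{ef}\le\min\{m_e,m_f\}$ always. By
\eqref{eq:bessel}, \eqref{eq:gram} and \eqref{eq:sums},
\[
\|M_1^\sharp\|_F^2\le49\sum_{\cM}\ \sum_{e,f\text{ on the path}}\Gamma_e\Gamma_fm_{ef}
\le C|\cM|\Bigl(R_0^2+BR_0r+B\sum_{j\ge1}2^jR_j^2\Bigr)\le C\lambda^2|\cM| .
\]
Next, $M_2=\sum_eb_ex_e^\top$ with $\Sigma^\circ(x_e,x_e)\le2R_*m_e^2$. So
\[
\|M_2^\sharp\|_F^2\le14R_*\sum_e\Gamma_em_e^2\le CR_*|\cM|\,B\,(Br+2^H)\le C\lambda^2|\cM|,
\]
because $R_*\le r$ and $R_*2^H\le C\sqrt Br^2/L$. Now combine
\eqref{eq:violation}--\eqref{eq:huber}, use $R_*\le C\omega/L^2$, and take $c_2$ small. This
gives
\begin{equation}\label{eq:gain}
\ell(\hK)-\ell(K^\circ)
\ge|\cM|\Bigl(\frac{\alpha\omega}{2\sqrt L}-C\alpha^2\lambda^2\Bigr)
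\ge\frac{c\,DB}{nL^{9/2}} .
\end{equation}

\emph{Step 2 (the MLE has many cross edges).}
By concavity of $\ell$ and \eqref{eq:kkt} for $K^\circ$,
\[
\ell(\hK)-\ell(K^\circ)\le\sum_e(\hw_e-w^\circ_e)(\Gamma^\circ_e-\oG_e)
\le\sum_{vx\text{ cross}}\hw_{vx}(\Gamma^\circ_{vx}-\oG_{vx}).
\]
For a cross pair,
$\Gamma^\circ_{vx}\le\oG_{vv_0}+\oG_{xv_0}=\oG_{vx}+2S(b_{vv_0},b_{xv_0})$. Since
$\Gamma_{vv_0}\le CBr\pi_v^2$, the last term is at most $C\varepsilon Br\pi_v\pi_x$. Call
$\pi_v\pi_x\hw_{vx}\le\hw_{vx}$ the \emph{mass} of the pair, and put
$\Theta:=2^H\varepsilon/r\asymp L^{3/2}/\sqrt B$. By \eqref{eq:gain}, the cross pairs have
total mass at least
\[
\frac{cD}{n\varepsilon rL^{9/2}}\ge\frac{cN\Theta}{L^{11/2}} .
\]
We now apply Appendix~\ref{sec:det} with $K=\hK$. The sum of $R(v)^{-3/2}$ over the core is
at most $CN$. By Lemma~\ref{lem:light}(a) and \eqref{eq:param}, the cross pairs with an
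endpoint in the core have mass at most
\[
CN\varepsilon\sqrt r\le CN\Theta L^8/\sqrt r\le CN\Theta/L^{13/2}.
\]
Discard them. By \eqref{eq:load}, the remaining pairs at any one block have mass at most
$C\Theta$. Hence at least $N/L^6$ blocks in the right half each meet remaining cross pairs of
total mass at least $\Theta/L^6$.

\emph{Step 3 (the stalk is bypassed).}
Fix such a block, with root $v$ and mass $W\ge\Theta/L^6$. Send a unit flow from $v$ down the
block, over its cross pairs in proportion to their masses, and up the left blocks to their
roots. By \eqref{eq:load}, a block edge of height $j$ carries flow at most
$C2^j\varepsilon/(rW)\le CL^62^{j-H}$. All edges of one height together carry at most $2$. By
Lemma~\ref{lem:intact} and \eqref{eq:sums}, the energy on block edges is at most
\[
CL^6\sum_{j\ge0}2^{j-H}R_j\le CL^6\bigl(1+Br2^{-H}\bigr)
=CL^6\bigl(1+\varepsilon B/\Theta\bigr)\le C\sqrt BL^6 .
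\]
The energy on the cross pairs is at most $1/W\le C\sqrt BL^6$. By (E4), there is a convex
combination $y$ of vectors $b_{vx}$, with $x$ ranging over roots of left blocks, such that
$\hK^+(y,y)\le C\sqrt BL^6$.

Let $u$ be the other end of the stalk at $v$. The vertex $u$ and all these roots lie in the
skeleton, so $\hG_{xu}\le CL$. Since $b_{vu}-y$ is the same convex combination of the
$b_{xu}$, the triangle inequality for the seminorm defined by $\hK^+$ gives
\[
\hG_{vu}\le C\sqrt BL^6=o(4^g).
\]
Let $f$ be the middle edge of the stalk. The other edges of the stalk have total resistance
less than $\frac23\,4^g$. By (E1),
\[
\hG_f\le\tfrac23(1+\varepsilon)4^g+\hG_{vu}<(1-\varepsilon)4^g\le\oG_f .
\]
So $\hw_f=0$ by \eqref{eq:kkt}. Different blocks have different stalks, and the number of
strong edges lost is at least $N/L^6\ge\psi/L^{18}$, by \eqref{eq:param}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hr}}

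\begin{proof}[Proof of Corollary~\ref{cor:hr}]
Part (a) follows from Theorem~\ref{thm:upper} exactly as Corollary~\ref{cor:recovery} does.

For (b), condition on which observations have $Y_v>0$, and suppose there are $n+1$ of them.
By Section~\ref{sec:hr_prelim}, their projections onto $\one^\perp$ are independent Gaussian
vectors with a common mean and covariance $\theta\Sigma$. Centering removes one degree of
freedom. So $\oG^{(v)}$ has the law of a positive multiple of the Gaussian $\oG$ based on $n$
observations. Scaling $\oG$ does not change the graph of the maximizer of \eqref{eq:loglik},
and Theorem~\ref{thm:lower} applies.

Now take $n+1$ observations in total and let $\theta\to0$ with $d,\kappa,n$ fixed. The same
representation gives $\PP(\min_uY_u\le0\mid Y_v>0)\to0$ for every $v$. Some coordinate of $Y$
is always positive, so $\PP(\min_uY_u\le0)\to0$. With probability tending to one, all
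coordinates of all observations are therefore positive. On this event all $\oG^{(v)}$ use all
$n+1$ observations and equal the empirical variogram. The claim follows from the case already
proved.
\end{proof}

\end{document}
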